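\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Def}[Thm]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Ex}[Thm]{Example.}
\newenvironment{proof}{\noindent{\bf Proof.}}{\proofend\par\medskip}

\begin{document}

\begin{center}
{\bfseries\Large Short proofs of the monotone representation and\\[2mm]
measurability theorems for generalized $\psi$-estimators}

\vspace*{3mm}
Claude. Autonomous unpublished manuscript
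\end{center}

\begin{abstract}
We give a short, elementary proof of the monotone representation theorem of Barczy and P\'ales for generalized $\psi$-estimators. The multiplier that makes $\psi$ decreasing in its second variable is obtained from a supremum over finite partitions. The construction uses no differentiation, integration or measure theory, and it works without any regularity of $\psi$. As a consequence, the associated passage to a convex minimization problem needs no second derivatives. We also prove their measurability theorem in a few lines, without assuming that the sample space has a measurable diagonal.
\end{abstract}

\section{Introduction}

Many estimators of a real parameter minimize a sum $\sum_{i=1}^n\varrho(x_i,t)$ in $t$, where $x_1,\dots,x_n$ are the observations. These are the $M$-estimators of Huber \cite{Hub64}. The first order condition has the form $\sum_{i=1}^n\psi(x_i,t)=0$, and its solutions are known as $\psi$-estimators or $Z$-estimators, see, e.g., van der Vaart \cite[Chapter 5]{Vaa}. Barczy and P\'ales \cite{BarPalEx} generalized this notion by asking only for a change of sign. In \cite{BarPalMon}, they determined when a smooth $\psi$ can be made decreasing in $t$ by a positive factor depending on $t$ alone. Such a factor leaves the estimator unchanged. The main purpose of this note is to give a simpler proof of that result.

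In what follows, $\NN$ is the set of positive integers, $X$ is a nonempty set, and $\Theta\subseteq\RR$ is a nonempty open interval. The words increasing and decreasing are meant in the weak sense, and $\partial_2$ stands for differentiation in the second variable. A function on an open subset of $\RR$ is locally Lipschitz (locally absolutely continuous) if it is Lipschitz (absolutely continuous) on every compact interval in its domain. We use the terminology of \cite{BarPalMon}.

\begin{Def}
Let $n\in\NN$. A function $\psi:X\times\Theta\to\RR$ has
\begin{enumerate}[(i)]
\item the property $[T_n]$ if there is a map $\vartheta_n:X^n\to\Theta$ such that, for all $x_1,\dots,x_n\in X$, the sum $\sum_{i=1}^n\psi(x_i,t)$ is positive for $t<\vartheta_n(x_1,\dots,x_n)$ and negative for $t>\vartheta_n(x_1,\dots,x_n)$;
\item the property $[Z_n]$ if, in addition, this sum vanishes at $t=\vartheta_n(x_1,\dots,x_n)$.
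\end{enumerate}
The map $\vartheta_n$ is called a generalized $\psi$-estimator. The property $[T]$ (respectively, $[Z]$) means that $[T_n]$ (respectively, $[Z_n]$) holds for every $n\in\NN$. We write $\Psi[P](X,\Theta)$ for the class of functions with a property $[P]$.
\end{Def}

For $\psi\in\Psi[Z_1](X,\Theta)$ and $x,y\in X$ with $\vartheta_1(x)<\vartheta_1(y)$, consider the positive function
\begin{equation}\label{ratio}
 (\vartheta_1(x),\vartheta_1(y))\ni t\mapsto-\frac{\psi(x,t)}{\psi(y,t)}.
\end{equation}
We will also need the following condition:
\begin{equation}\label{range}
 \text{every $t\in\Theta$ satisfies $\vartheta_1(x)<t<\vartheta_1(y)$ for some $x,y\in X$.}
\end{equation}
The monotone representation theorem \cite[Theorem 2.1]{BarPalMon} reads as follows.

\begin{Thm}[Barczy and P\'ales]\label{Thm_BP}
Let $\psi\in\Psi[Z_1](X,\Theta)$ satisfy \eqref{range}, and let $\psi(z,\cdot)$ be continuously differentiable on $\Theta\setminus\{\vartheta_1(z)\}$ for every $z\in X$. Then all the functions \eqref{ratio} are increasing if and only if there is a locally absolutely continuous $p:\Theta\to(0,\infty)$ such that, for every $z\in X$, the product $p\,\psi(z,\cdot)$ is decreasing on $\Theta$ and locally absolutely continuous on $\Theta\setminus\{\vartheta_1(z)\}$.
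\end{Thm}

The only earlier proof known to us is the one in \cite{BarPalMon}. It forms the upper envelope $q_*(t)$ of the logarithmic derivatives $\partial_2\psi(y,t)/\psi(y,t)$ over all $y$ with $\vartheta_1(y)>t$, together with a corresponding lower envelope. Semicontinuity arguments show that $q_*$ is measurable and locally bounded, so that $p=\exp(-\int q_*)$ can be defined by a Lebesgue integral. The products $p\,\psi(z,\cdot)$ are then differentiated almost everywhere, and their monotonicity is recovered from the Newton--Leibniz formula for absolutely continuous functions.

Two other works are closely related. For finitely many outcomes and under smoothness conditions, Finocchiaro and Frongillo \cite{FinFro} constructed a weight of the same kind in order to obtain convex loss functions. Further, up to the sign convention, the monotonicity of \eqref{ratio} corresponds to the signed-ratio monotonicity of Quah and Strulovici \cite{QuaStr}.

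We keep from \cite{BarPalMon} the idea of an upper envelope over the points $y$ with $\vartheta_1(y)>t$, but we apply it to increments along partitions. The required monotonicity then follows from a telescoping sum. The partition device is classical: it defines the positive variation of a function, going back to Jordan \cite{Jor}, and the supremum of a family of measures, see, e.g., Dunford and Schwartz \cite[Section III.7]{DunSch}. Our proofs do not rely on any result of the works cited.

The note is organized as follows. Section \ref{Sec_monotone} contains the proof of Theorem \ref{Thm_BP} in a stronger form (Theorem \ref{Thm_main}), an application to convex minimization (Theorem \ref{Thm_convex}), and an example. Section \ref{Sec_measurable}, which is independent of Section \ref{Sec_monotone}, treats the second main result of \cite{BarPalMon}, on measurability (Theorem \ref{Thm_meas}).

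\section{Generalized $\psi$-estimators and multipliers that make $\psi$ decreasing}
\label{Sec_monotone}

The next theorem separates the existence of the multiplier from its regularity.

\begin{Thm}\label{Thm_main}
For $\psi\in\Psi[Z_1](X,\Theta)$ satisfying \eqref{range}, the following are equivalent:
\begin{enumerate}[(i)]
\item All the functions \eqref{ratio} are increasing.
\item There is a function $p:\Theta\to(0,\infty)$ such that $p\,\psi(z,\cdot)$ is decreasing on $\Theta$ for every $z\in X$.
\end{enumerate}
Moreover, if every $\psi(z,\cdot)$ is continuous (respectively, locally Lipschitz) on $\Theta\setminus\{\vartheta_1(z)\}$, then every $p$ as in (ii) is continuous (respectively, locally Lipschitz) on $\Theta$.
\end{Thm}

This contains Theorem \ref{Thm_BP}. Indeed, continuously differentiable functions are locally Lipschitz, so under the hypotheses of that theorem $p$ is locally Lipschitz on $\Theta$, and $p\,\psi(z,\cdot)$ is locally Lipschitz on $\Theta\setminus\{\vartheta_1(z)\}$. Hence both are locally absolutely continuous on these sets.

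\medskip
\begin{proof}
For $s\leq t$ in $\Theta$ and $z\in X$ with $\vartheta_1(z)\notin[s,t]$, put
\[
 \Delta_z(s,t):=\ln|\psi(z,t)|-\ln|\psi(z,s)|.
\]
The logarithm of \eqref{ratio} is $\ln|\psi(x,t)|-\ln|\psi(y,t)|$, so (i) says that
\begin{equation}\label{cond_i}
 \Delta_y(s,t)\leq\Delta_x(s,t)\qquad\text{whenever }\ \vartheta_1(x)<s\leq t<\vartheta_1(y).
\end{equation}
Write a positive function $p$ as $\ee^{-g}$. By $[Z_1]$, the product $p\,\psi(z,\cdot)$ is positive to the left of $\vartheta_1(z)$, zero at this point, and negative to the right of it. It is therefore decreasing exactly when $\ln|\psi(z,\cdot)|-g$ is decreasing to the left of $\vartheta_1(z)$ and increasing to the right of it. Thus $p$ is as in (ii) if and only if, for all $s\leq t$ in $\Theta$ and $x,y\in X$,
\begin{equation}\label{cond_ii}
 \begin{aligned}
 g(t)-g(s)&\geq\Delta_y(s,t)\qquad\text{if }\ t<\vartheta_1(y),\\
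 g(t)-g(s)&\leq\Delta_x(s,t)\qquad\text{if }\ \vartheta_1(x)<s.
 \end{aligned}
\end{equation}
Since \eqref{cond_ii} implies \eqref{cond_i}, we see that (ii) implies (i).

Now assume (i). For $s\leq t$ in $\Theta$, define
\begin{equation}\label{def_V}
 V(s,t):=\sup\sum_{i=1}^n\Delta_{y_i}(t_{i-1},t_i),
\end{equation}
where the supremum runs over all $n\in\NN$, all partitions $s=t_0\leq\dots\leq t_n=t$, and all $y_1,\dots,y_n\in X$ with $t_i<\vartheta_1(y_i)$ for each $i$. Then
\begin{equation}\label{bounds}
 \begin{aligned}
 V(s,t)&\geq\Delta_y(s,t)\qquad\text{if }\ t<\vartheta_1(y),\\
 V(s,t)&\leq\Delta_x(s,t)\qquad\text{if }\ \vartheta_1(x)<s.
 \end{aligned}
\end{equation}
For the first inequality, take $n=1$. For the second, note that, by \eqref{cond_i}, each sum in \eqref{def_V} is at most $\sum_{i=1}^n\Delta_x(t_{i-1},t_i)=\Delta_x(s,t)$. Such $x$ and $y$ exist by \eqref{range}, so $V$ is finite. Furthermore,
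\begin{equation}\label{additive}
 V(s,t)=V(s,u)+V(u,t),\qquad s\leq u\leq t.
\end{equation}
Here ``$\geq$'' follows by joining a partition of $[s,u]$ to one of $[u,t]$, keeping the points $y_i$. For ``$\leq$'', take a sum in \eqref{def_V}, choose $i$ with $t_{i-1}\leq u\leq t_i$, and write the $i$th term as $\Delta_{y_i}(t_{i-1},u)+\Delta_{y_i}(u,t_i)$. As $u\leq t_i<\vartheta_1(y_i)$, this splits the sum into an admissible sum for $[s,u]$ and one for $[u,t]$.

Fix $\tau\in\Theta$, and let $g(t):=V(\tau,t)$ for $t\geq\tau$ and $g(t):=-V(t,\tau)$ for $t<\tau$. By \eqref{additive}, we have $g(t)-g(s)=V(s,t)$ for all $s\leq t$ in $\Theta$. Hence \eqref{bounds} is exactly \eqref{cond_ii}, and (ii) holds with $p:=\ee^{-g}$.

To prove the last statement, let $p=\ee^{-g}$ be any function as in (ii), and let $[a,b]\subseteq\Theta$. By \eqref{range}, there are $x,y\in X$ with $\vartheta_1(x)<a$ and $b<\vartheta_1(y)$. Then \eqref{cond_ii} gives
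\[
 |g(t)-g(s)|\leq|\Delta_x(s,t)|+|\Delta_y(s,t)|,\qquad a\leq s\leq t\leq b.
\]
The functions $\psi(x,\cdot)$ and $\psi(y,\cdot)$ have no zero in the compact interval $[a,b]$. If they are continuous (respectively, Lipschitz) there, then so are $\ln|\psi(x,\cdot)|$ and $\ln|\psi(y,\cdot)|$. By the last inequality, the same is true of $g$, and hence of $p$.
\end{proof}

As an application, we remove from \cite[Theorem 2.2]{BarPalMon} the hypothesis that $\varrho(z,\cdot)$ be twice continuously differentiable away from $\vartheta_1(z)$. The deduction is that of Barczy and P\'ales, with Theorem \ref{Thm_main} in place of Theorem \ref{Thm_BP}.

\begin{Thm}\label{Thm_convex}
Let $\varrho:X\times\Theta\to\RR$ be continuously differentiable in its second variable, and suppose that $\psi:=-\partial_2\varrho$ has the property $[T]$ and satisfies \eqref{range}. Then there is a function $\varrho^*:X\times\Theta\to\RR$, convex and continuously differentiable in its second variable, such that
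\[
 \argmin_{t\in\Theta}\sum_{i=1}^n\varrho(x_i,t)
 =\argmin_{t\in\Theta}\sum_{i=1}^n\varrho^*(x_i,t)
 =\{\vartheta_n(x_1,\dots,x_n)\}
\]
for all $n\in\NN$ and $x_1,\dots,x_n\in X$.
\end{Thm}

\begin{proof}
By $[T_1]$ and continuity, $\psi$ has the property $[Z_1]$. The functions \eqref{ratio} are increasing; this is contained in \cite[Theorem 1]{BarPalEx}, and we include the argument. If one of them were larger at $s$ than at some $t>s$, then a fraction $m/k$ with $k,m\in\NN$ would lie strictly between the two values. This would give
\[
 k\psi(x,s)+m\psi(y,s)<0<k\psi(x,t)+m\psi(y,t),
\]
contrary to $[T_{k+m}]$.

Theorem \ref{Thm_main} now provides a continuous $p>0$ making every $p\,\psi(z,\cdot)$ decreasing. Hence
\[
 \varrho^*(z,t):=-\int_{\vartheta_1(z)}^t p(s)\psi(z,s)\,\dd s
\]
is convex and continuously differentiable in $t$. The two sums to be minimized have the derivatives $-\sum_{i=1}^n\psi(x_i,t)$ and $-p(t)\sum_{i=1}^n\psi(x_i,t)$. By $[T_n]$, both derivatives are negative to the left of $\vartheta_n(x_1,\dots,x_n)$ and positive to the right of it, so this point is the only minimizer of each sum.
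\end{proof}

The supremum \eqref{def_V} is easily evaluated in the two maximum likelihood problems of \cite[Examples 2.3 and 2.4]{BarPalMon}, which can be treated together.

\begin{Ex}
Let $\Theta=(0,\infty)$ and $\psi(z,t)=c(z)w(t)(h(z)-t)$, where $c$ and $w$ are arbitrary positive functions and $h$ maps $X$ onto $\Theta$. Then $\vartheta_1=h$, and
\[
 \Delta_y(s,t)=\ln\frac{w(t)}{w(s)}+\ln\frac{h(y)-t}{h(y)-s},\qquad 0<s\leq t<h(y).
\]
The last term is nonpositive and tends to $0$ as $h(y)\to\infty$. Consequently, $V(s,t)=\ln(w(t)/w(s))$ and $p(t)=w(\tau)/w(t)$.

For the variance of a normal distribution with known mean $m$, take $X=\RR\setminus\{m\}$, $c(z)=1/2$, $w(t)=t^{-2}$ and $h(z)=(z-m)^2$, which yields $p(t)=(t/\tau)^2$. For the shape parameter of a Pareto distribution with scale $1$, take $X=(1,\infty)$, $c(z)=\ln z$, $w(t)=1/t$ and $h(z)=1/\ln z$, which yields $p(t)=t/\tau$. Both multipliers agree with those found in \cite{BarPalMon}.
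\proofend
\end{Ex}

\section{Measurability on an arbitrary sample space}
\label{Sec_measurable}

In the theorem below, the implication (ii)$\Rightarrow$(i) is \cite[Proposition 1]{BarPalEx}. The converse was proved in \cite[Theorem 3.3]{BarPalMon} under the additional hypothesis that the diagonal of $X\times X$ is measurable. We follow that proof in using samples with only two distinct entries. However, we take preimages under the map that produces such a sample, so no diagonals, trace sigma-algebras or measurable images are needed.

\begin{Thm}\label{Thm_meas}
Let $(X,\cX)$ be any measurable space. Let $\psi\in\Psi[Z](X,\Theta)$, and suppose that $\psi(\cdot,r)$ has both a positive and a negative value for every $r\in\Theta$. The following are equivalent:
\begin{enumerate}[(i)]
\item For every $n\in\NN$, the map $\vartheta_n$ is measurable with respect to the product sigma-algebra on $X^n$ and the Borel sigma-algebra on $\Theta$.
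\item For every $r\in\Theta$, the function $\psi(\cdot,r)$ is measurable.
\end{enumerate}
\end{Thm}

\begin{proof}
By $[Z]$, for all $r\in\Theta$ and $x_1,\dots,x_n\in X$,
\begin{equation}\label{level}
 \vartheta_n(x_1,\dots,x_n)<r\quad\Longleftrightarrow\quad\sum_{i=1}^n\psi(x_i,r)<0.
\end{equation}
Thus (ii) implies (i). Conversely, assume (i) and fix $r\in\Theta$. For $k,m\in\NN$ and $y\in X$, \eqref{level} gives
\[
 \Big\{x\in X:\psi(x,r)<-\frac mk\psi(y,r)\Big\}
 =\Big\{x\in X:\vartheta_{k+m}(\underbrace{x,\dots,x}_{k},\underbrace{y,\dots,y}_{m})<r\Big\}.
\]
The map $x\mapsto(x,\dots,x,y,\dots,y)$ is measurable, because each of its coordinates is the identity or a constant. So the set above belongs to $\cX$. Since $\psi(\cdot,r)$ takes values of both signs, the numbers $-\frac mk\psi(y,r)$ are dense in $\RR$. Given $c\in\RR$, choose such numbers $c_j\uparrow c$. Then $\{\psi(\cdot,r)<c\}=\bigcup_{j\in\NN}\{\psi(\cdot,r)<c_j\}\in\cX$, which proves (ii).
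\end{proof}

\section{Concluding remarks}

We have proved both main results of \cite{BarPalMon} under weaker hypotheses and by shorter arguments. The monotone representation rests on two properties of the supremum \eqref{def_V}: it is additive over adjacent intervals, and it is bounded by a telescoping sum. Smoothness plays no role in the existence of the multiplier. On each compact interval, the multiplier inherits its regularity from just two of the functions $\psi(z,\cdot)$. The measurability theorem reduces to the identity \eqref{level}, applied to samples with repeated entries, and is therefore valid on every measurable space.

\end{document}
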